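\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\rs}{\rho_\star}
\newcommand{\rqd}{\rho_{\rm quad}}
\newcommand{\rtri}{\rho_{\rm tri}}
\newcommand{\rrect}{\rho_{\rm rect}}
\newcommand{\rreal}{\rho_{\rm real}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

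\begin{document}

\title{The price of feedback rectification for switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback rectification stabilizes a switched linear system by giving all closed-loop modes the same eigenvectors. We determine how much this structure can cost in discrete-time decay rate, compared with the best causal controller that knows the active mode. Suppose that each of the $Q$ modes leaves at most $r\ge1$ state directions unactuated and that $2r$ divides the state dimension, which can be arranged with fewer than $2r$ controller states. Then static gains make the closed-loop modes simultaneously block diagonal, with blocks of size $r$, at a loss of at most a factor $75r\sqrt Q$, however large the state dimension. For fixed $r$ the order $\sqrt Q$ is optimal, and for smaller blocks no finite factor exists. For ordinary rectification with $r=1$ in a fixed dimension $n\ge3$, the worst-case loss has order $\sqrt Q$ if $n$ is even and order $Q$ if $n$ is odd.
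\end{abstract}

\section{Introduction}

A switched linear system can be unstable although each of its modes is stable~\cite{Liberzon}. If the switching is arbitrary, the feedback laws of the modes must therefore be designed together. One classical approach searches for a common quadratic Lyapunov function (CQLF) by linear matrix inequalities. Another imposes an algebraic structure on the closed loops under which stability can be read off from the eigenvalues.

The second approach extends Moore's eigenstructure assignment~\cite{Moore}. Haimovich and Braslavsky~\cite{HB13} and Haimovich~\cite{Hai16} study feedbacks that make the closed-loop matrices simultaneously triangular. Honecker et al.~\cite{Hon} ask for a common basis of eigenvectors and call this \emph{feedback rectification}. Schmitz, Gernandt, Honecker and Worthmann~\cite{SGHW} characterize when input--state data suffice for such a design, and an approximate version is treated in~\cite{GSHW}.

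These works give conditions under which the structure can be imposed. As pointed out in~\cite{SGHW}, the structure is not necessary for stability, so the method is conservative. The question addressed here is by how much: if \emph{some} controller achieves the decay rate $\gamma$, which rate can be achieved by rectification?

The competitor is strong. It may be nonlinear and may use the whole past, and such controllers can outperform static linear gains~\cite{BMS,ADG}. Picchiotti, Alves Lima and Girard~\cite{PAG} settle the extreme case. They show that an optimal rate of zero is attained by linear gains that reach the origin in fixed time, and such closed loops are simultaneously triangular. We are not aware of an earlier comparison for positive rates.

It is natural to compare in two steps, first passing to a CQLF and then to common eigenvectors. The first step resembles the approximation of the joint spectral radius by ellipsoids~\cite{BNT}, and the second resembles the rounding of a semidefinite relaxation~\cite{LSTZ}. We show that each step can lose a factor of order $\sqrt Q$, where $Q$ is the number of modes, even if each mode lacks only one input. The main point of this paper is that, in even dimension, these two losses do not multiply.

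Let $n$ be the state dimension and let $r\ge1$ be the largest number of unactuated directions of a mode. We prove the following results, all in discrete time and with the active mode known to the controller.
\begin{itemize}
\item If $2r$ divides $n$, rectification with blocks of size $r$ loses at most a factor $75r\sqrt Q$ against arbitrary controllers. For block triangular closed loops, $n\ge2r$ suffices (Theorem~\ref{thm:main}).
\item For fixed $r$ and $n\ge r+2$, the order $\sqrt Q$ cannot be improved, and smaller blocks admit no finite factor. If $n$ may grow with $Q$, neither a larger fixed block size nor an unstructured CQLF improves this order (Theorem~\ref{thm:sharp}).
\item For $r=1$ and fixed $n\ge3$, the worst-case loss of ordinary rectification has order $\sqrt Q$ for even $n$ and order $Q$ for odd $n$ (Corollary~\ref{cor:parity}).
\item For $r=1$, $n\ge2$ and $Q\ge2$, the worst-case loss against a CQLF is exactly $\cot(\pi/2Q)$ if the eigenvalues must be real. With complex eigenvalues and even $n\ge4$, there is no such loss for any system precisely when $Q\le5$ (Theorem~\ref{thm:one}).
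\end{itemize}
Theorem~\ref{thm:main} is an existence result. We do not claim that its constant or its dependence on $r$ is optimal.

The main tool, Lemma~\ref{lem:plank}, is related to plank theorems. Given $Q$ unit functionals, Ball's theorems provide a point of the unit ball at which all of them have modulus at least $1/Q$ in a real normed space~\cite{Ball91}, and at least $1/\sqrt Q$ in a complex Hilbert space~\cite{Ball01}. The second bound fails in complex $\ell_1$. We recover the order $\sqrt Q$ for an arbitrary norm by comparing each functional with a partner instead of with the norm. The idea of maximizing a product of linear forms to stay away from their zeros is taken from Ortega-Moreno~\cite{OM} and Glazyrin, Karasev and Polyanskii~\cite{GKP}. The successive quadratic penalties in our proof follow the pattern of the Borwein--Preiss principle~\cite{BP}. For a single square matrix, similar ratios appear in Rump's sign-real and sign-complex spectral radii~\cite{Rump97,Rump03} and in the structured singular value~\cite{PD}.

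Section~\ref{sec:prelim} defines the decay rates and reduces rectification to the choice of one matrix. Section~\ref{sec:main} states the results and proves the upper bounds, Section~\ref{sec:examples} proves the lower bounds by examples, and Section~\ref{sec:conclusion} lists remaining questions.

\medskip
\noindent\textbf{Notation.}
We write $\cQ=\{1,\dots,Q\}$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The conjugate, adjoint and pseudoinverse of $V$ are $\overline V$, $V^*$ and $V^\dagger$. Standard unit vectors are denoted by $e_i$, and $\log^+s=\max\{\log s,0\}$. The average over $\theta\in[0,2\pi]$ is denoted by $\mathbb E_\theta$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Decay rates and control Lyapunov norms}

Consider
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad k\ge0,
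\end{equation}
where $A_q\in\R^{n\times n}$, $B_q\in\R^{n\times m}$, and the switching signal $\sigma$ with values in $\cQ$ is arbitrary. Mode $q$ has $r_q:=n-\rank B_q$ \emph{unactuated directions}, and we put $r:=\max_qr_q$. A mode with $r_q=0$ can be given the closed-loop matrix $0$, and deleting it changes none of the rates below. We therefore assume $r_q\ge1$ for all $q$.

Choose $L_q\in\R^{r_q\times n}$ with $\ker L_q=\im B_q$ and put $M_q:=L_qA_q$. A real matrix $K_q$ has the form $A_q+B_qF_q$ if and only if
\begin{equation}\label{eq:closed}
L_qK_q=M_q .
\end{equation}
We call such a family $\{K_q\}$ a \emph{closed loop}. Conversely, any real pairs $(L_q,M_q)$ with $L_q$ of full row rank describe a system, namely $A_q=L_q^\dagger M_q$ with $\im B_q=\ker L_q$. Multiplying $L_q$ and $M_q$ from the left by the same nonsingular matrix does not affect~\eqref{eq:closed}.

A \emph{strategy} assigns an input $u_k$ to every finite sequence $(\sigma(0),\dots,\sigma(k))$. Once $x_0$ is fixed, every deterministic causal controller that knows the active mode generates a strategy.

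\begin{definition}
The \emph{optimal rate} $\rs$ is the infimum of all $\gamma>0$ for which there is a constant $C$ such that every $x_0$ admits a strategy with $\|x_k\|\le C\gamma^k\|x_0\|$ for all $k$ and $\sigma$. The \emph{quadratic rate} $\rqd$ is the infimum of all $\gamma>0$ for which there are a closed loop and $P\succ0$ with $K_q^\top PK_q\preceq\gamma^2P$ for all $q$.
\end{definition}

The following converse Lyapunov result is known, see~\cite{BMS,ADG}. We include the argument for completeness.

\begin{lemma}\label{lem:norm}
For every $\gamma>\rs$ there is a norm on $\R^n$ whose closed unit ball $\cB$ satisfies $M_q\cB\subseteq\gamma L_q\cB$ for all $q\in\cQ$.
\end{lemma}

\begin{proof}
Let $\nu(x_0)$ be the infimum over all strategies of $\sup_{\sigma,k}\gamma^{-k}\|x_k\|$. Then $\|x\|\le\nu(x)\le C\|x\|$. Since strategies can be added and scaled, $\nu$ is a norm. The continuation of a strategy after $\sigma(0)=q$ is a strategy for $x_1$, so $\inf_u\nu(A_qx+B_qu)\le\gamma\nu(x)$. The infimum is attained at some $x^+\in A_qx+\im B_q$, and $L_qx^+=M_qx$.
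\end{proof}

We use John's theorem in the following form~\cite{TJ}: on a real or complex normed space of dimension $d$ there is a Euclidean norm $|\cdot|$ with $|x|/\sqrt d\le\|x\|\le|x|$.

\subsection{Rectification and its block version}

The rate of a closed loop is its joint spectral radius
\[
\widehat\rho:=\lim_{k\to\infty}\ \max_{q_1,\dots,q_k}\|K_{q_k}\cdots K_{q_1}\|^{1/k}.
\]
It bounds the moduli of all eigenvalues of the $K_q$. For every $\gamma>\widehat\rho$ there is a norm on $\C^n$ in which all $K_q$ have operator norm at most $\gamma$, see~\cite{Jungers}.

\begin{definition}
Let $b\ge1$. The rate $\rrect^{(b)}$ is the infimum of $\widehat\rho$ over all closed loops for which there is a nonsingular $T\in\C^{n\times n}$ such that the matrices $T^{-1}K_qT$ are block diagonal, with a common partition into blocks of size at most $b$. The rate $\rtri^{(b)}$ is defined in the same way with block upper triangular matrices. We set $\inf\emptyset=\infty$ and omit the superscript if $b=1$. The rate $\rreal$ is defined like $\rrect$, but with $T$ real.
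\end{definition}

Thus $\rrect$ is the best bound on the closed-loop eigenvalues under feedback rectification in the sense of~\cite{Hon,SGHW}. Diagonal scaling of a triangular form produces a CQLF, so
\[
\rs\le\rqd\le\rtri\le\rrect\le\rreal .
\]

Let $J_q\in\R^{r\times r_q}$ consist of the first $r_q$ columns of $I_r$. For $V\in\C^{n\times r}$ put
\[
D_q(V):=L_qVJ_q\in\C^{r_q\times r_q},\qquad
\Lambda_q(V):=J_qD_q(V)^{-1}M_qV\in\C^{r\times r},
\]
the latter whenever $D_q(V)$ is nonsingular. Then
\begin{equation}\label{eq:intertwine}
L_qV\Lambda_q(V)=M_qV .
\end{equation}
Let $\Omega(\gamma)$ be the open set of all $V$ such that $D_q(V)$ is nonsingular and $\|\Lambda_q(V)\|<\gamma$ for every $q$. A single element of this set suffices for the design.

\begin{lemma}\label{lem:synthesis}
Suppose that $\Omega(\gamma)\neq\emptyset$. In each of the following cases there are a closed loop and a nonsingular $T$ such that $TT^*$ is real, $\|T^{-1}K_qT\|<\gamma$ for all $q$, and the matrices $T^{-1}K_qT$ have the stated form.
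\begin{enumerate}[label=(\roman*)]
\item If $2r$ divides $n$, they are block diagonal with blocks of size $r$.
\item If $n\ge2r$, they are block upper triangular with diagonal blocks of size at most $r$.
\item If $r=1$ and $\Omega(\gamma)$ contains a real vector, they are diagonal and $T$ is real.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $n=2rd$. The determinant of $T=[\,V_1\ \overline{V_1}\ \cdots\ V_d\ \overline{V_d}\,]$ is a nonzero polynomial in the real and imaginary parts of the $V_i$. Hence $T$ is nonsingular for some $V_1,\dots,V_d$ in the open set $\Omega(\gamma)$. Define $K_q$ by
\[
K_qV_i=V_i\Lambda_q(V_i),\qquad K_q\overline{V_i}=\overline{V_i}\,\overline{\Lambda_q(V_i)} .
\]
The matrix $\overline{K_q}$ satisfies the same equations, so $K_q$ is real. By~\eqref{eq:intertwine} and its conjugate, $L_qK_qT=M_qT$, which is~\eqref{eq:closed}.

(ii) Choose $V\in\Omega(\gamma)$ with $\rank[\,V\ \overline V\,]=2r$ and a real $E$ such that $T=[\,V\ \overline V\ E\,]$ is nonsingular. Define $K_q$ on $V$ and $\overline V$ as in (i), and put
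\[
K_qE=\re\big(VJ_qD_q(V)^{-1}\big)M_qE .
\]
Then $K_q$ is real and satisfies~\eqref{eq:closed}. The matrix $T^{-1}K_qT$ is block upper triangular with diagonal blocks $\Lambda_q(V)$, $\overline{\Lambda_q(V)}$ and $0$. Replacing $E$ by a small multiple makes its norm less than $\gamma$.

(iii) The nonempty open subset $\Omega(\gamma)\cap\R^n$ of $\R^n$ contains a basis $v_1,\dots,v_n$. Put $T=[\,v_1\ \cdots\ v_n\,]$ and $K_qv_i=\Lambda_q(v_i)v_i$.

In all three cases the columns of $T$ are real or come in conjugate pairs, so $TT^*$ is real.
\end{proof}

In Lemma~\ref{lem:synthesis}, the matrix $P=(TT^*)^{-1}$ satisfies $K_q^\top PK_q\prec\gamma^2P$. Thus the design comes with an explicit quadratic certificate of its rate.

\section{The price of feedback rectification}
\label{sec:main}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $n\ge2r$ and $\gamma>\rs$. Then there are real gains $F_q$ and a nonsingular $T\in\C^{n\times n}$ such that the matrices $T^{-1}(A_q+B_qF_q)T$ are block upper triangular with diagonal blocks of size at most $r$, and
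\[
\|T^{-1}(A_q+B_qF_q)T\|<75\,r\sqrt Q\,\gamma,\qquad q\in\cQ .
\]
If $2r$ divides $n$, they can be chosen block diagonal. In particular,
\[
\rtri^{(r)}\le75\,r\sqrt Q\,\rs\quad\text{if }n\ge2r,\qquad
\rrect^{(r)}\le75\,r\sqrt Q\,\rs\quad\text{if }2r\mid n .
\]
\end{theorem}

\begin{remark}
Appending a controller state $z_{k+1}=u'_k$ with a new input $u'$ adds a zero column to $L_q$ and $M_q$, and changes neither $r$ nor $\rs$. The block diagonal statement therefore applies to every system after at most $2r-1$ such states have been appended.
\end{remark}

Neither the block size nor the order in $Q$ can be improved.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\roman*)]
\item Let $r\ge1$, $n\ge r+2$ and $Q\ge rn+9$. There is a system with $r_q=r$ for all $q$ and $\rqd\le1$ such that
\[
\rtri^{(b)}=\infty\quad\text{for }b<r,\qquad
\rtri^{(r)}\ge\tfrac12\Big\lfloor\tfrac13\sqrt{Q-rn}\Big\rfloor .
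\]
\item Let $n=Q\ge2$ be a power of two. There is a system with $r=1$ and $\rs\le1$ such that $\rqd\ge\sqrt Q$ and $\rtri^{(b)}\ge\sqrt{Q/b}$ for all $b\ge1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:examples}. For $r=1$, its two parts show that each of the steps from $\rs$ to $\rqd$ and from $\rqd$ to $\rtri$ can cost a factor of order $\sqrt Q$. Hence Theorem~\ref{thm:main} cannot be obtained by multiplying worst-case bounds for these steps.

\subsection{A plank lemma for pairs of matrices}

\begin{lemma}\label{lem:plank}
Let $L_q,M_q\in\C^{r_q\times n}$ with $1\le r_q\le r$ for $q\in\cQ$. Suppose that for every $q$ and every unit vector $p\in\C^{r_q}$ there is $\xi\in\C^n$ with
\begin{equation}\label{eq:lift}
L_q\xi=p,\qquad \|L_j\xi\|^2+\|M_j\xi\|^2\le2r\quad\text{for all }j\in\cQ .
\end{equation}
Then there is $V\in\C^{n\times r}$ such that, for every $q$, the matrix $D_q(V)$ is nonsingular and
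\[
\|D_q(V)^{-1}\|\,\|M_qV\|<75\,r\sqrt Q .
\]
\end{lemma}

We maximize a weighted sum of the terms $\log|\det D_q(V)|$ minus a quadratic penalty. At a maximizer, $\|D_q(V)^{-1}\|$ is at most of order $w_q^{-1/2}$, where $w_q$ is the weight of mode $q$. The penalty, however, controls $\|M_qV\|$ only on average over $q$. We therefore raise the weights of the modes for which $M_qV$ is too large and maximize again, with a further penalty that keeps the new maximizer close to the old one. The corrections turn out to decay rapidly.

\begin{proof}
\emph{Step 1: the penalty.} For $Y\in\C^{n\times r}$ define
\[
h_q(Y):=\|L_qY\|_{\rm F}^2+\|M_qY\|_{\rm F}^2,\qquad
N(Y)^2:=\frac1{2r}\Big(\frac1Q\sum_{q\in\cQ}h_q(Y)^2\Big)^{1/2}.
\]
Then $N$ is a seminorm. Vectors $x,y$ in a complex Hilbert space satisfy
\[
\mathbb E_\theta\|x+e^{\mathrm i\theta}y\|^4=(\|x\|^2+\|y\|^2)^2+2|\langle x,y\rangle|^2\le(\|x\|^2+2\|y\|^2)^2 .
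\]
Hence $\mathbb E_\theta\,h_q(X+e^{\mathrm i\theta}Y)^2\le(h_q(X)+2h_q(Y))^2$. Concavity of the square root and the triangle inequality in $\R^Q$ now give
\begin{equation}\label{eq:smooth}
\mathbb E_\theta\,N(X+e^{\mathrm i\theta}Y)^2\le N(X)^2+2N(Y)^2 .
\end{equation}

\emph{Step 2: properties of a maximizer.} Let $w_q\ge1$ and let $Z_0,\dots,Z_t\in\C^{n\times r}$ be arbitrary. Consider
\begin{equation}\label{eq:Psi}
\Psi(V)=\sum_{q\in\cQ}w_q\log|\det D_q(V)|-\sum_{i=0}^t2^{-i}N(V-Z_i)^2 .
\end{equation}
By~\eqref{eq:lift}, each $L_q$ is surjective, so each $\det D_q$ is a nonzero polynomial and $\Psi\not\equiv-\infty$. The function $\Psi$ is upper semicontinuous, depends on $V$ only modulo the kernel of $N$, and tends to $-\infty$ as $N(V)\to\infty$. It therefore has a global maximizer $V$, at which all $D_q(V)$ are nonsingular.

For $Y\in\C^{n\times r}$, let $s_{q,1},\dots,s_{q,r_q}$ be the moduli of the eigenvalues of $D_q(V)^{-1}D_q(Y)$. Since $\mathbb E_\theta\log|1+e^{\mathrm i\theta}z|=\log^+|z|$, we have
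\[
\mathbb E_\theta\log|\det D_q(V+e^{\mathrm i\theta}Y)|=\log|\det D_q(V)|+\sum_j\log^+s_{q,j}.
\]
Average the inequality $\Psi(V+e^{\mathrm i\theta}Y)\le\Psi(V)$ over $\theta$, and use~\eqref{eq:smooth} and $\sum_i2^{-i}<2$. This yields
\begin{equation}\label{eq:jensen}
\sum_{q,j}w_q\log^+s_{q,j}\le4N(Y)^2\qquad\text{for all }Y .
\end{equation}

We draw two consequences. First, fix $q$ and choose unit vectors $p,\eta\in\C^{r_q}$ with $\eta^*D_q(V)^{-1}p=\|D_q(V)^{-1}\|$. Take $\xi$ from~\eqref{eq:lift} and put $Y=\tau\xi\eta^*J_q^\top$ with $\tau^2=w_q/8$. Then $N(Y)\le\tau$ and $D_q(Y)=\tau p\eta^*$, so one of the $s_{q,j}$ equals $\tau\|D_q(V)^{-1}\|$. By~\eqref{eq:jensen}, the logarithm of this number is at most $1/2$, that is,
\begin{equation}\label{eq:inverse}
\|D_q(V)^{-1}\|^2\le 8e/w_q .
\end{equation}
Second, we have $(\log^+s)^2=2\int_1^\infty\log^+(s/\tau)\,d\tau/\tau$. Applying~\eqref{eq:jensen} to $Y/\tau$ and using $w_q\ge1$, we obtain for every $Y$
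\begin{equation}\label{eq:second}
\sum_{q,j}(\log^+s_{q,j})^2\le8N(Y)^2\int_1^\infty\frac{d\tau}{\tau^3}=4N(Y)^2 .
\end{equation}

\emph{Step 3: the iteration.} Put $V_{-1}=0$ and $w_{q,0}=1$. For $t\ge0$, let $\Psi_t$ be the function~\eqref{eq:Psi} with $w_q=w_{q,t}$ and $Z_i=V_{i-1}$, and let $V_t$ be a global maximizer of $\Psi_t$. Put $Y_t=V_t-V_{t-1}$ and
\[
a_{q,t}=\frac{4^th_q(Y_t)}{64r^2Q},\qquad
\delta_{q,t}=\max\{a_{q,t}-1,0\},\qquad
w_{q,t+1}=w_{q,t}+\delta_{q,t}.
\]
The weights are nondecreasing in $t$, and $w_{q,t+1}\ge a_{q,t}$. We measure the size of the $t$th correction by
\begin{equation}\label{eq:eps}
\varepsilon_t:=\frac{4^tN(Y_t)^2}{32rQ},\qquad\text{so that}\qquad\sum_qa_{q,t}^2=Q\varepsilon_t^2 .
\end{equation}
Since $\delta_{q,t}\le a_{q,t}^2/4$ and $\delta_{q,t}\le a_{q,t}$, it follows that
\begin{equation}\label{eq:delta}
\sum_q\delta_{q,t}\le\tfrac14Q\varepsilon_t^2,\qquad\sum_q\delta_{q,t}^2\le Q\varepsilon_t^2 .
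\end{equation}

\emph{Step 4: the corrections decay.} We claim that
\begin{equation}\label{eq:decay}
\varepsilon_t\le16^{-t}/64\qquad\text{for all }t\ge0 .
\end{equation}
The function $s\mapsto\Psi_0(sV_0)$ is maximal at $s=1$. This gives $2N(V_0)^2=\sum_qr_q\le rQ$, which is~\eqref{eq:decay} for $t=0$.

For the induction step put $\beta=2^{-t-1}$ and $Y=Y_{t+1}$. By construction,
\[
\Psi_{t+1}(V)=\Psi_t(V)+\sum_q\delta_{q,t}\log|\det D_q(V)|-\beta N(V-V_t)^2 .
\]
We have $\Psi_{t+1}(V_{t+1})\ge\Psi_{t+1}(V_t)$ and $\Psi_t(V_{t+1})\le\Psi_t(V_t)$. Therefore
\[
\beta N(Y)^2\le\sum_q\delta_{q,t}\log\big|\det\big(I+D_q(V_t)^{-1}D_q(Y)\big)\big|
\le\sum_{q,j}\delta_{q,t}\,(1+\log^+s_{q,j}),
\]
where the $s_{q,j}$ are formed at the maximizer $V_t$ of $\Psi_t$. The Cauchy--Schwarz inequality, \eqref{eq:second} and~\eqref{eq:delta} imply
\[
\beta N(Y)^2\le\tfrac14rQ\varepsilon_t^2+2\sqrt{rQ}\,\varepsilon_tN(Y).
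\]
As $\beta\le1/2$, solving this quadratic inequality gives $\beta N(Y)\le(1+\sqrt{9/8})\sqrt{rQ}\,\varepsilon_t$. Thus $N(Y)^2\le5\cdot4^{t+1}rQ\varepsilon_t^2$, and
\[
\varepsilon_{t+1}\le\tfrac5{32}\,16^{t+1}\varepsilon_t^2\le\tfrac5{512}\,16^{-t-1}\le16^{-t-1}/64 .
\]

\emph{Step 5: conclusion.} By~\eqref{eq:decay}, we can fix $t$ with $Q\varepsilon_t^2\le1$. Then $a_{q,t}\le1$ by~\eqref{eq:eps}, so $a_{q,i}\le w_{q,t}$ for all $q$ and all $i\le t$. Consequently,
\[
\|M_qV_t\|\le\sum_{i=0}^t\sqrt{h_q(Y_i)}\le\sum_{i=0}^t2^{-i}\,8r\sqrt{Qw_{q,t}}\le16r\sqrt{Qw_{q,t}} .
\]
Multiplying by the square root of~\eqref{eq:inverse} cancels the weight. Since $16\sqrt{8e}<75$, the matrix $V=V_t$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cB$ be as in Lemma~\ref{lem:norm}. Each $L_q\cB$ is a symmetric convex body in $\R^{r_q}$. By John's theorem, after multiplying $L_q$ and $M_q$ from the left by a nonsingular matrix, $L_q\cB$ contains the Euclidean unit ball and lies in the ball of radius $\sqrt r$. Then
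\[
\|L_jx\|^2+\|\gamma^{-1}M_jx\|^2\le2r\qquad\text{for all }x\in\cB,\ j\in\cQ .
\]
Let $p=p'+\mathrm ip''\in\C^{r_q}$ be a unit vector with $p',p''$ real. Choose $\xi'\in\|p'\|\cB$ and $\xi''\in\|p''\|\cB$ with $L_q\xi'=p'$ and $L_q\xi''=p''$. Since all matrices are real, $\xi=\xi'+\mathrm i\xi''$ satisfies
\[
\|L_j\xi\|^2+\|\gamma^{-1}M_j\xi\|^2\le2r(\|p'\|^2+\|p''\|^2)=2r .
\]
So Lemma~\ref{lem:plank} applies to the pairs $(L_q,\gamma^{-1}M_q)$ and shows that $\Omega(75r\sqrt Q\,\gamma)\neq\emptyset$. Lemma~\ref{lem:synthesis}(i) and (ii) complete the proof.
\end{proof}

\subsection{One unactuated direction}
\label{ssec:one}

By Theorem~\ref{thm:sharp}(i), a uniform guarantee for ordinary rectification requires $r=1$. In this case write $L_q=\ell_q^\top$ and $M_q=c_q^\top$, so that
\[
\Omega(\gamma)=\{v\in\C^n:\ |c_q^\top v|<\gamma|\ell_q^\top v|\text{ for all }q\}.
\]
If $\nu_*$ denotes the dual of the norm in Lemma~\ref{lem:norm}, that lemma states that
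\begin{equation}\label{eq:dual}
\nu_*(c_q)\le\gamma\,\nu_*(\ell_q),\qquad q\in\cQ .
\end{equation}
We first observe that the benchmark $\rs$ can be tested by linear programming.

\begin{proposition}\label{prop:lp}
Let $r=1$ and $\gamma>0$. Then $\rs<\gamma$ if and only if there are $\xi_1,\dots,\xi_Q\in\R^n$ with
\begin{equation}\label{eq:lp}
|c_q^\top\xi_j|+1\le\gamma\,\ell_q^\top\xi_q\qquad\text{for all }q,j\in\cQ .
\end{equation}
In this case $K_q=\xi_qc_q^\top/(\ell_q^\top\xi_q)$ is a closed loop with $\widehat\rho<\gamma$.
\end{proposition}

\begin{proof}
Let $\rs<\gamma'<\gamma$, apply Lemma~\ref{lem:norm} to $\gamma'$, and choose $\xi_q\in\cB$ with $\ell_q^\top\xi_q=\nu_*(\ell_q)>0$. By~\eqref{eq:dual}, $|c_q^\top\xi_j|\le\gamma'\ell_q^\top\xi_q$. A large common multiple of these vectors satisfies~\eqref{eq:lp}.

Conversely, if~\eqref{eq:lp} holds, the matrices $K_q$ satisfy~\eqref{eq:closed}. The image of $K_j$ lies in the span of $\xi_j$, and $K_q\xi_j=\alpha_{qj}\xi_q$ with $|\alpha_{qj}|<\gamma$. Hence $\rs\le\widehat\rho\le\max_{q,j}|\alpha_{qj}|<\gamma$.
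\end{proof}

The upper bounds in the next theorem are applications of three known tools to the set $\Omega(\gamma)$: Ball's plank theorem, Gaussian rounding as in~\cite{GW,LSTZ}, and rank reduction for semidefinite programs.

\begin{theorem}\label{thm:one}
Let $n\ge2$ and $Q\ge2$, and consider systems with $r=1$.
\begin{enumerate}[label=(\roman*)]
\item Every system satisfies $\rreal\le Q\rs$ and $\rreal\le\cot\big(\frac{\pi}{2Q}\big)\rqd$. The second constant is optimal for all $n$ and $Q$.
\item If $n$ is odd and $Q\ge n$, there is a system with $\rqd\le1$ and $\rrect\ge\cot\big(\frac{\pi}{2(Q-n+2)}\big)$.
\item If $Q\le5$, every system satisfies $\rtri=\rqd$, and also $\rrect=\rqd$ if $n$ is even. If $n\ge3$ and $Q\ge6$, there is a system with $\rtri>\rqd$.
\end{enumerate}
\end{theorem}

\begin{proof}
The examples are given in Sections~\ref{ssec:real} and~\ref{ssec:six}. Here we prove the upper bounds.

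Let $\gamma>\rs$. Ball's theorem~\cite{Ball91} states that for any $Q$ functionals of norm one on a finite-dimensional real normed space, some point of the closed unit ball makes all of them at least $1/Q$ in modulus. Thus there is $v\in\cB$ with $|\ell_q^\top v|\ge\nu_*(\ell_q)/Q$ for all $q$. By~\eqref{eq:dual}, $|c_q^\top v|\le Q\gamma|\ell_q^\top v|$. Lemma~\ref{lem:synthesis}(iii) gives $\rreal\le Q\rs$.

Now let $\gamma>\rqd$. There are a closed loop and $S=P^{-1}\succ0$ with $K_qSK_q^\top\prec\gamma^2S$. By~\eqref{eq:closed},
\begin{equation}\label{eq:sdp}
\gamma^2\ell_q^\top S\ell_q-c_q^\top Sc_q>0,\qquad q\in\cQ .
\end{equation}
Let $v$ be a centered real Gaussian vector with covariance $S$, and fix $\tau>\cot(\pi/2Q)\ge1$. Put $g=\ell_q^\top v$ and $h=c_q^\top v/\gamma$. By~\eqref{eq:sdp}, $h$ has smaller variance than $g$, so the correlation of $\tau g-h$ and $\tau g+h$ is at least $(\tau^2-1)/(\tau^2+1)$. Two centered jointly Gaussian variables with correlation $\varrho$ have opposite signs with probability $\pi^{-1}\arccos\varrho$. Hence
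\[
\mathbb P\big(|h|\ge\tau|g|\big)\le\frac1\pi\arccos\frac{\tau^2-1}{\tau^2+1}=\frac2\pi\arctan\frac1\tau<\frac1Q .
\]
By the union bound, $\Omega(\tau\gamma)$ contains a real vector. Lemma~\ref{lem:synthesis}(iii) gives the second bound in (i).

Finally, let $Q\le5$. If $Q$ linear equations have a real positive semidefinite solution, they have one of rank $d$ with $d(d+1)/2\le Q$, see~\cite{Barvinok,Pataki}. The left-hand sides of~\eqref{eq:sdp} therefore take the same values at a matrix $xx^\top+yy^\top$ with $x,y\in\R^n$. This means that $x+\mathrm iy\in\Omega(\gamma)$, and Lemma~\ref{lem:synthesis}(i) and (ii) give the equalities in (iii).
\end{proof}

\begin{corollary}\label{cor:parity}
Let $\Pi(n,Q)$ be the least constant such that $\rrect\le\Pi(n,Q)\rs$ for all systems with dimension $n$, $Q$ modes and $r=1$. For fixed $n\ge3$ and $Q\to\infty$,
\[
\Pi(n,Q)=\Theta(\sqrt Q)\quad\text{if $n$ is even},\qquad
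\Pi(n,Q)=\Theta(Q)\quad\text{if $n$ is odd}.
\]
\end{corollary}

\begin{proof}
For even $n$, combine Theorems~\ref{thm:main} and~\ref{thm:sharp}(i). For odd $n$, combine parts (i) and (ii) of Theorem~\ref{thm:one}.
\end{proof}

The loss in odd dimension arises because one common eigenvector must be real. One controller state, or the passage from diagonal to triangular closed loops, restores the order $\sqrt Q$.

\subsection{A consequence for data informativity}

In the setting of~\cite{SGHW}, mode $q$ is known only through noise-free data $(U_q,X_q,X_q^+)$. A pair $(A,B)$ is \emph{consistent} with these data if $X_q^+=AX_q+BU_q$, and we assume that consistent pairs exist. The data are \emph{informative for feedback rectification} if one choice of gains rectifies all consistent systems, with the same eigenvalues and eigenvectors.

\begin{corollary}\label{cor:data}
Let $n$ be even and $\rank\big[\begin{smallmatrix}X_q\\X_q^+\end{smallmatrix}\big]\ge2n-1$ for all $q$. Suppose that some gains $F_q$ achieve $\widehat\rho<\gamma$ for every choice of consistent pairs. Then the data are informative for feedback rectification with eigenvalues of modulus less than $75\sqrt Q\,\gamma$.
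\end{corollary}

\begin{proof}
We begin with an argument from~\cite{vW}. Let $A^0X_q+B^0U_q=0$ and $\Delta=A^0+B^0F_q$. Adding $s\Delta^\top[\,A^0\ B^0\,]$ to a consistent pair preserves consistency and changes the trace of its closed-loop matrix by $s\|\Delta\|_{\rm F}^2$. This trace is bounded, so $\Delta=0$. Hence there is a real $G_q$ with $X_qG_q=I$ and $U_qG_q=F_q$, and the closed-loop matrix is $K_q=X_q^+G_q$.

Let the rows of $[\,-M_q\ L_q\,]$ form a basis of the left kernel of $\big[\begin{smallmatrix}X_q\\X_q^+\end{smallmatrix}\big]$. There is at most one row, and $L_q$ has full row rank because $X_q$ does. A real $K$ satisfies $L_qK=M_q$ if and only if $X_qG=I$ and $X_q^+G=K$ for some real $G$. In that case, the gain $U_qG$ yields the closed-loop matrix $K$ for every consistent pair. Thus the system described by $(L_q,M_q)$ has $\rs<\gamma$, and each of its closed loops can be realized from the data. Now apply Theorem~\ref{thm:main}, assigning the zero matrix to modes whose left kernel is trivial.
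\end{proof}

\section{Extremal examples}
\label{sec:examples}

We specify each mode by $(L_q,M_q)$. If $\|L_q^\dagger M_q\|\le1$ for all $q$, then $\rs\le\rqd\le1$. This is the case in all examples except the one in Section~\ref{ssec:hadamard}. Modes may be repeated to reach a prescribed value of $Q$.

\subsection{A grid of modes in fixed dimension}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Put $d=\lfloor\frac13\sqrt{Q-rn}\rfloor$. Let $\mathcal G$ be the set of all $\ell\in\R^3$ that have one entry equal to $1$ and the other two in $\{-1+(2i-1)/d: i=1,\dots,d\}$. It has $3d^2$ elements. We use the $rn$ modes
\begin{equation}\label{eq:typeI}
L=[\,I_r\ \ 0\,],\qquad M=e_ie_j^\top\in\R^{r\times n},\qquad 1\le i\le r,\ 1\le j\le n,
\end{equation}
and the $9d^2$ modes
\begin{equation}\label{eq:typeII}
L=\begin{bmatrix}I_{r-1}&0&0\\0&\ell^\top&0\end{bmatrix},\qquad
M=\begin{bmatrix}0&0&0\\0&e_j^\top&0\end{bmatrix},\qquad \ell\in\mathcal G,\ 1\le j\le3,
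\end{equation}
where the block columns have widths $r-1$, $3$ and $n-r-2$. In all cases $\|L^\dagger M\|\le1$.

Suppose that a closed loop is block upper triangular with blocks of size at most $b\le r$. Its first block gives a common invariant subspace $\cV\subseteq\C^n$ with $1\le\dim\cV\le b$. Take $x\in\cV$ and $j$ with $x_j\ne0$. For the modes~\eqref{eq:typeI} we have $LKx=x_je_i$. Since $i$ is arbitrary, $[\,I_r\ 0\,]\cV=\C^r$. This is impossible for $b<r$.

For $b=r$, it follows that the vectors of $\cV$ whose first $r-1$ entries vanish form a line, spanned by some $v$ with $v_r=1$. Put $\hat v=(v_r,v_{r+1},v_{r+2})^\top$. For a mode~\eqref{eq:typeII}, the vector $Kv\in\cV$ again has vanishing first $r-1$ entries. Therefore $Kv=\lambda v$ with
\[
\lambda\,\ell^\top\hat v=\hat v_j .
\]
Some nonzero $\ell_0\in\R^3$ is orthogonal to both the real and the imaginary part of $\hat v$. Scale it so that an entry of largest modulus equals $1$. There is $\ell\in\mathcal G$ that agrees with $\ell_0$ in this entry and differs from it by at most $1/d$ in the other two. Then $|\ell^\top\hat v|\le2\|\hat v\|_\infty/d$. For the index $j$ with $|\hat v_j|=\|\hat v\|_\infty$ we obtain $|\lambda|\ge d/2$, and hence $\widehat\rho\ge d/2$.
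\end{proof}

\subsection{A Hadamard system}
\label{ssec:hadamard}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $H\in\{-1,1\}^{Q\times Q}$ satisfy $H^\top H=QI$, and put $L_q=e_q^\top$ and $M_q=e_q^\top H$. The closed-loop matrices $e_qe_q^\top H$ have operator norm $1$ in $\ell_1$, so $\rs\le1$.

Suppose that some closed loop satisfies $K_qV=V\Lambda_q$ with $V\ne0$ and $\|\Lambda_q\|\le\gamma$ for all $q$. Then $e_q^\top HV=e_q^\top V\Lambda_q$. Summing the squared norms over $q$ gives $Q\|V\|_{\rm F}^2\le\gamma^2\|V\|_{\rm F}^2$, that is, $\gamma\ge\sqrt Q$.

The choice $V=P^{-1/2}$ shows that $\rqd\ge\sqrt Q$. Next, let a closed loop with $\widehat\rho<\gamma'$ have a nonzero common invariant subspace of dimension at most $b$. This subspace carries a norm in which all $K_q$ have operator norm at most $\gamma'$. By John's theorem, it has a basis $V$ for which $\|\Lambda_q\|\le\sqrt b\,\gamma'$. Thus $\gamma'\ge\sqrt{Q/b}$.
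\end{proof}

\subsection{Real eigenvalues and odd dimension}
\label{ssec:real}

For $d\ge2$ and $\theta_q=\pi q/d$, consider the $d$ modes
\begin{equation}\label{eq:fan}
\ell_q=\cos\theta_q\,e_1+\sin\theta_q\,e_2,\qquad c_q=-\sin\theta_q\,e_1+\cos\theta_q\,e_2 .
\end{equation}
Let $v\in\R^n$ be a common eigenvector of a closed loop, with eigenvalues $\lambda_q$. Suppose that $(v_1,v_2)\neq0$, and let $\alpha$ be its polar angle. From $\lambda_q\ell_q^\top v=c_q^\top v$ we get $|\lambda_q|=|\tan(\alpha-\theta_q)|$. Some $\theta_q$ lies within $\pi/2d$ of $\alpha+\pi/2$ modulo $\pi$, so
\begin{equation}\label{eq:cot}
\max_q|\lambda_q|\ge\cot(\pi/2d).
\end{equation}
Every real basis contains a vector with $(v_1,v_2)\ne0$. Taking $d=Q$ proves the optimality claim in Theorem~\ref{thm:one}(i).

For Theorem~\ref{thm:one}(ii), take $d=Q-n+2$ and add the $n-2$ modes $\ell=e_1$, $c=e_j$ with $j=3,\dots,n$. Consider a simultaneously diagonalizable closed loop. Its joint eigenspaces with nonreal eigenvalue tuples come in conjugate pairs of equal dimension. Since $n$ is odd, some tuple is real, and there is a real common eigenvector $v$. The added modes give $v_j=\lambda v_1$ for $j\ge3$, with $\lambda$ the respective eigenvalue. Hence $(v_1,v_2)\neq0$, and~\eqref{eq:cot} applies.

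\subsection{Six modes}
\label{ssec:six}

To complete Theorem~\ref{thm:one}(iii), let $\ell_1,\dots,\ell_6\in\R^n$ be the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $1\le i,j\le3$ and $i\neq j$. Put $c_q=\ell_{q+1}$, with indices taken modulo $6$.

Suppose that all $T^{-1}K_qT$ are upper triangular. Let $v$ be the first column of $T$ whose first three entries do not all vanish. The earlier columns are annihilated by every $\ell_q^\top$, so $|\ell_{q+1}^\top v|\le\widehat\rho\,|\ell_q^\top v|$ for all $q$. These inequalities involve only the first three entries of $v$.

If $\rtri\le1$, compactness therefore yields a unit vector $v\in\C^3$ with $|\ell_{q+1}^\top v|\le|\ell_q^\top v|$ for all $q$. The six moduli are then equal, which forces $\re(vv^*)=I_3/3$. But $\re(vv^*)$ has rank at most two. Hence $\rtri>1\ge\rqd$.

\section{Conclusion and outlook}
\label{sec:conclusion}

The conservatism of feedback rectification is governed by the number of modes and the number of unactuated directions. Blocks of size $r$ are the smallest that admit a uniform guarantee against arbitrary controllers. For fixed $r$, and with $2r$ dividing the state dimension, their worst-case price is of order $\sqrt Q$. For $r=1$ and even dimension, common eigenvectors thus have the same worst-case order of loss as an unstructured CQLF.

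Three questions remain open. The first is the optimal dependence on $r$. The second is whether the order $\sqrt Q$ can be attained in polynomial time, since the proof of Lemma~\ref{lem:plank} uses global maximizers of nonconcave functions. The third is which comparison holds in continuous time, where the natural benchmark is a decay exponent and large gains play a different role.

\end{document}
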